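\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}[1]{[\![#1]\!]}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\LARGE Koopman Operators for Coupled Hybrid Limit-Cycling Systems:\\ Invariant Tori and Their Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Koopman spectrum on the invariant torus of two hybrid limit-cycling systems coupled through their vector fields.
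The systems have smooth data, transversal guards, invertible resets, and exponentially stable cycles.
Either the coupling is weak, or both systems are scalar and keep positive phase velocities.
Simultaneous resets generally make the torus non-smooth.
For almost every rotation number, we nevertheless construct two continuous eigenfunctions that linearize its flow, and a linear embedding of a neighborhood.
If each system has one reset per cycle and an explicit mixed jump is nonzero, the $L^2$ spectrum is pure point for \emph{every} irrational rotation number.
The analogous statement for smooth flows is false.
Examples show that the eigenfunctions in this last result can be discontinuous, and that one additional reset permits continuous spectrum even at a Diophantine rotation number.
\end{abstract}

\section{Introduction}

Eigenfunctions of the Koopman operator provide coordinates in which a nonlinear system evolves linearly \cite{MMS}.
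Their existence and uniqueness are well understood near stable equilibria and limit cycles of smooth systems \cite{KR,Mezic}.
Katayama and Susuki \cite{KS} carried this theory over to hybrid limit-cycling systems.
They glued the modes along the resets, as in \cite{Simic,BRS}, and applied the smooth theory on the resulting \emph{hybrifold}.
They left other types of $\omega$-limit sets for future work.

The next such set is the two-dimensional torus, which appears as soon as two of their systems are coupled.
Phase reduction and locking of hybrid oscillators are studied in \cite{Shirasaka,Saldi}, and nonlinear embeddings of hybrid systems in \cite{Teng}.
These works do not determine the spectrum on a torus that is not locked.
For smooth flows the answer depends on the arithmetic of the rotation number.
Diophantine numbers give pure point spectrum \cite{Kolmogorov,Herman,Yoccoz}, while at Liouville numbers small divisors can destroy all nonconstant eigenfunctions \cite{Shklover,Fayad}.
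Gluing does not reduce the hybrid problem to this one, because the guards of the two systems must cross on the torus.
At a crossing, the derivative of the Poincar\'e map generally has a jump, called a \emph{break}.
A single break makes the conjugacy to a rotation singular \cite{DK}, so the Fourier estimates of the smooth theory are not available.

Our aim is to construct the eigenfunctions in spite of this.
The task is to solve a cohomological equation over a circle map with breaks.
The renormalization of such maps is well developed \cite{VK,GK,GGY}, but we know of no earlier solution of this equation for them.
The closest results show, without a rate, that centered Birkhoff sums tend to zero at closest-return times, for diffeomorphisms \cite{AK,NT} and multicritical maps \cite{dFGN}.
There is also a precedent for a singularity removing an arithmetic condition.
Analytic critical circle maps are $C^1$-rigid at every irrational rotation number \cite{KT}, although maps with a break are not \cite{KK}.

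This paper makes three contributions, under the assumptions of Section~\ref{sec:systems}.
First, for any number of resets and almost every rotation number, the torus is topologically conjugate to a linear flow (Theorem~\ref{thm:ae}).
Second, for one reset in each system and a nonzero mixed jump, the spectrum is pure point at every irrational rotation number (Theorem~\ref{thm:all}).
This is the main result.
Third, we show by examples that the main result extends neither to continuous eigenfunctions nor to more resets, and that our arithmetic conditions are on the right scale (Theorem~\ref{thm:sharp}).

Section~\ref{sec:systems} introduces the coupled system and its torus.
Section~\ref{sec:construction} constructs eigenfunctions for almost every rotation number.
Section~\ref{sec:spectral} treats all rotation numbers.
An example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.
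Appendix~\ref{app:towers} fixes the notation for circle maps, and Appendix~\ref{app:proofs} contains the proofs.

\section{Coupled Hybrid Limit-Cycling Systems}
\label{sec:systems}

Let $H_i=(J_i,M_i,F_i,G_i,R_i)$, $i=1,2$, be hybrid dynamical systems in the notation of \cite{BRS,KS}:
\begin{itemize}
\item $J_i$ is a finite, cyclically ordered set of modes;
\item $M_i$ is a disjoint union of $n_i$-dimensional manifolds with boundary, one for each mode;
\item $F_i$ is a vector field on $M_i$;
\item $G_i\subset\partial M_i$ is the guard, a hypersurface;
\item $R_i:G_i\to\partial M_i$ is the reset map, which leads from each mode to the next.
\end{itemize}
Smooth means $C^\infty$ up to the boundary, and $\TT=\mathbb R/\mathbb Z$.

\begin{assumption}\label{ass:hybrid}
The data are smooth, and $R_i$ is a diffeomorphism onto its image.
The field $F_i$ points strictly outward on $G_i$ and strictly inward on $R_i(G_i)$.
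These two sets have disjoint closures, and every integral curve reaches $G_i$.
\end{assumption}

\begin{assumption}\label{ass:cycle}
$H_i$ has an exponentially stable periodic orbit $\Gamma_i$ of period $1$ that visits each mode once.
\end{assumption}

Identifying $G_i$ with $R_i(G_i)$ produces a manifold on which $F_i$ is smooth and the guards are transversal hypersurfaces \cite[Theorem 3]{BRS}, \cite[Lemma 1]{KS}.
Continuity will always refer to this glued space.
Near $\Gamma_i$ there is a smooth asymptotic phase $\theta_i$, with values in $\TT$, such that $\dd\theta_i(F_i)=1$ \cite{Guckenheimer}.
We consider the coupled system
\begin{equation}\label{eq:system}
\dot x_1=F_1(x_1)+\eps g_1(x_1,x_2),\qquad
\dot x_2=\alpha F_2(x_2)+\eps g_2(x_1,x_2),
\end{equation}
in which each $x_i$ is reset by $R_i$ on reaching $G_i$.
Here $\alpha>0$ is the ratio of the uncoupled frequencies, and $g_1,g_2$ are smooth on $M_1\times M_2$.
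They need not take the same value before and after a reset.
With $r_i=\dd\theta_i(g_i)$, the phase velocities are $\dot\theta_1=1+\eps r_1$ and $\dot\theta_2=\alpha+\eps r_2$.

\begin{assumption}\label{ass:coupling}
One of the following holds.
\begin{itemize}
\item[(W)] The parameter $\alpha$ lies in a fixed compact interval $A\subset(0,\infty)$, and $\eps>0$ is sufficiently small, depending only on $H_i$, $g_i$, and $A$.
\item[(S)] Both systems are scalar, and $\dot\theta_1,\dot\theta_2>0$ everywhere.
\end{itemize}
\end{assumption}

The guards cross at $K=|J_1||J_2|$ points of $\Gamma_1\times\Gamma_2$, which we call \emph{double events}.
For $K=1$, let $x_i^-$ and $x_i^+$ be the states on $\Gamma_i$ just before and after the reset.
The \emph{mixed jump} of a function $f$ on $M_1\times M_2$ is
\[
\mix f=f(x_1^+,x_2^+)-f(x_1^+,x_2^-)-f(x_1^-,x_2^+)+f(x_1^-,x_2^-).
\]
The next assumption is used only where it is mentioned.

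\begin{assumption}\label{ass:one}
$K=1$. In case (W), $\mix{r_1-r_2/\alpha}\neq0$ for all $\alpha\in A$.
In case (S), $\mix{\log(\dot\theta_1/\dot\theta_2)}\neq0$.
\end{assumption}

The mixed jump measures the break of the Poincar\'e map, as the proof of Lemma~\ref{lem:reduction} shows.
We use the following regularity classes.

\begin{definition}\label{def:admissible}
An orientation-preserving bi-Lipschitz homeomorphism $T$ of $\TT$ is \emph{admissible} if $\log T'$ has bounded variation.
A Lipschitz function $\psi:\TT\to\mathbb R$ is \emph{admissible} if $\psi'$ has bounded variation.
They form a \emph{one-break pair} if, for some point $c$, the functions $T'$, $T''$, and $\psi'$ are Lipschitz on $(c,c+1)$ and
\[
\beta:=\log T'(c+)-\log T'(c-)\neq0.
\]
\end{definition}

\begin{lemma}\label{lem:reduction}
Under Assumptions \ref{ass:hybrid}--\ref{ass:coupling}, the following hold for the flow $\varphi_t$ of \eqref{eq:system}.
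\begin{enumerate}[label=(\alph*)]
\item There is a compact, forward invariant neighborhood $\cN$ of $\Gamma_1\times\Gamma_2$ that contains an invariant topological torus $\cT$.
There is a continuous retraction $\Pi:\cN\to\cT$ that commutes with $\varphi_t$, and ${\rm dist}(\varphi_t(y),\varphi_t(\Pi y))\to0$ uniformly as $t\to\infty$.
\item The flow on $\cT$ has a circle as a global section. Its return map $T$ and return time $\tau$ are admissible.
\item Suppose also that Assumption~\ref{ass:one} holds and that the rotation number $\rho$ of $T$ is irrational.
After a bi-Lipschitz change of coordinate on the section, $(T,\tau+v\circ T-v)$ is a one-break pair for some Lipschitz function $v$.
\end{enumerate}
\end{lemma}

If $\rho$ is rational, every ergodic invariant probability measure on $\cN$ is carried by a periodic orbit.
From now on $\rho$ is irrational, unless stated otherwise, and $a_1,a_2,\ldots$ are the partial quotients of its continued fraction.
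By Denjoy's theorem there is a homeomorphism $h$ of $\TT$ with $h\circ T=h+\rho$.
Hence $T$ has a unique invariant probability measure $\mu$, and the flow has a unique invariant probability measure $m$.

\section{Construction of Koopman Eigenfunctions}
\label{sec:construction}

\begin{definition}
The Koopman operators are $U_tf=f\circ\varphi_t$, acting on $C(\cN)$, $C(\cT)$, or $L^2(m)$.
A nonzero $\phi$ with $U_t\phi=\ee^{\nu t}\phi$ for all $t\ge0$ is an \emph{eigenfunction} with eigenvalue $\nu$.
The spectrum is \emph{pure point} if the eigenfunctions span a dense subspace of $L^2(m)$.
\end{definition}

Put $\bar\tau=\int\tau\,\dd\mu$.
As in Kolmogorov's treatment of smooth flows \cite{Kolmogorov}, the eigenfunctions come from the cohomological equation
\begin{equation}\label{eq:cohom}
w\circ T-w=\tau-\bar\tau .
\end{equation}
Given a solution $w$, define $\Theta:\cT\to\TT^2$ by
\begin{equation}\label{eq:Theta}
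\Theta(\varphi_s(x))=(0,h(x))+\frac{s+w(x)}{\bar\tau}\,(1,\rho),
\end{equation}
where $x$ lies on the section.
For $k\in\mathbb Z^2$ put $\phi_k=\ee^{2\pi\ii k\cdot\Theta}$ and $\omega_k=2\pi(k_1+k_2\rho)/\bar\tau$.

\begin{lemma}\label{lem:eigen}
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:cohom} has a measurable solution $\mu$-almost everywhere, then $\{\phi_k\}$ is an orthonormal basis of $L^2(m)$ and $U_t\phi_k=\ee^{\ii\omega_kt}\phi_k$.
\item If it has a continuous solution, then $\Theta$ is a homeomorphism.
Up to constant factors, the functions $\phi_k\circ\Pi$ are exactly the eigenfunctions in $C(\cN)$ with imaginary eigenvalue.
\item If it has no continuous solution, every eigenfunction in $C(\cT)$ is constant.
\end{enumerate}
\end{lemma}

Write $S_j\psi=\sum_{i<j}\psi\circ T^i$, and let $q_n$ be the denominators of the convergents of $\rho$.
The following estimate takes the place of Fourier analysis.
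It has no arithmetic hypothesis.

\begin{lemma}\label{lem:DK}
Let $T$ be any admissible map with irrational rotation number.
There are $C>0$ and $\lambda\in(0,1)$, depending only on $V=\Var\log T'$, such that every admissible $\psi$ with $\int\psi\,\dd\mu=0$ satisfies
\[
\|S_{q_n}\psi\|_\infty\le C\lambda^n\Var\psi',\qquad n\ge0.
\]
\end{lemma}

The idea is to study $(S_{q_n}\psi)'$.
After normalization, this is an average of $\psi'$ that is governed by Lebesgue measure, even when $\mu$ is singular, and $\psi'$ has Lebesgue mean zero.
Lemma~\ref{lem:DK} leads to our first result.

\begin{theorem}\label{thm:ae}
Let Assumptions \ref{ass:hybrid}--\ref{ass:coupling} hold, and let $\rho$ be irrational with
\begin{equation}\label{eq:cond1}
\log a_n=o(n),
\end{equation}
a condition satisfied by Lebesgue almost every real number.
Then \eqref{eq:cohom} has a continuous solution, so the flow on $\cT$ is topologically conjugate to the linear flow with velocity $(1,\rho)/\bar\tau$.
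The imaginary eigenvalues of $U_t$ on $C(\cN)$ are exactly $\ii\omega_k$, $k\in\mathbb Z^2$, and each has a unique eigenfunction up to a constant factor.
\end{theorem}

\begin{corollary}\label{cor:embedding}
Whenever \eqref{eq:cohom} has a continuous solution, there are a topological embedding $E$ of $\cN$ into a Euclidean space and a matrix $D$ such that $E\circ\varphi_t=\ee^{Dt}E$ for $t\ge0$.
\end{corollary}

\begin{remark}
``Almost every'' refers to $\rho$, not to the parameter $\alpha$.
In case (W), $\rho$ is continuous in $\alpha$ and equals $\alpha+O(\eps)$, so every number in a corresponding range occurs.
The parameters with irrational $\rho$ may still form a null set, as they do in translation families of one-break maps \cite{VK}.
\end{remark}

\section{Spectral Properties}
\label{sec:spectral}

For smooth flows, some arithmetic condition is needed even to obtain measurable eigenfunctions.
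Our main theorem states that one nondegenerate double event removes this need.

\begin{theorem}\label{thm:all}
Let Assumptions \ref{ass:hybrid}--\ref{ass:one} hold, and let $\rho$ be any irrational number.
\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{eq:cohom} has a solution in $L^2(\mu)$.
The spectrum on $L^2(m)$ is therefore pure point, with simple eigenvalues $\ii\omega_k$, $k\in\mathbb Z^2$.
\item The solution is continuous, and the conclusions of Theorem~\ref{thm:ae} and Corollary~\ref{cor:embedding} hold, if
\begin{equation}\label{eq:cond2}
\log\log(3a_n)=o(n).
\end{equation}
\end{enumerate}
More generally, both solvability statements hold for $w\circ T-w=\psi-\int\psi\,\dd\mu$ whenever $(T,\psi)$ is a one-break pair with irrational rotation number.
\end{theorem}

Together with the rational case, this shows that under Assumptions \ref{ass:hybrid}--\ref{ass:one} every ergodic invariant measure on $\cN$ has pure point spectrum, whatever the value of $\rho$.
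Condition \eqref{eq:cond2} admits Liouville numbers.
For example, take $a_n=2^{n^2}$ along a sufficiently sparse sequence and $a_n=1$ otherwise.

Here we outline the mechanism.
A large $a_{n+1}$ means that orbits follow an almost periodic orbit for about $a_{n+1}$ turns.
In general each turn may add an error of order $\lambda^n$ to the Birkhoff sum.
With one break, however, $T^{q_n}$ is uniformly convex or concave between its singularities, and orbits spend almost all of these turns in a single bottleneck.
The accumulated error is then a constant plus a logarithmic spike.
The spike has height $O(\lambda^{n/2}\log a_{n+1})$, but its $L^2$ norm is $O(\lambda^{n/2})$ however large $a_{n+1}$ is.

The next theorem shows the limits of both results.

\begin{theorem}\label{thm:sharp}
There are systems satisfying Assumptions \ref{ass:hybrid}, \ref{ass:cycle}, and \ref{ass:coupling}(S) with the following properties.
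\begin{enumerate}[label=(\alph*)]
\item For every irrational $\rho\in(0,1)$ with $\limsup_n n^{-1}\log\log(3a_n)=\infty$, there is one with rotation number $\rho$ that satisfies Assumption~\ref{ass:one} and has no nonconstant continuous eigenfunction.
\item There is one with $K=2$ that has no nonconstant eigenfunction in $L^2(m)$, although its rotation number satisfies $|\rho-p/q|\ge C_s q^{-s}$ for all $p/q$ and every $s>2$, with $C_s>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:all}, $\phi_{(1,0)}$ and $\phi_{(0,1)}$ are never both Lipschitz.
Otherwise $h$ would be Lipschitz by \eqref{eq:Theta}, whereas the invariant measure of a one-break map is singular \cite{DK}.
Thus a space of smooth observables, such as the one built for limit cycles in \cite{KS}, cannot contain them both.
\end{remark}

\section{An Example}
\label{sec:example}

Consider two leaky integrate-and-fire neurons joined by a gap junction:
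\[
\dot x_1=b_1-x_1+\eps(x_2-x_1),\qquad
\dot x_2=b_2-x_2+\eps(x_1-x_2).
\]
Here $x_i\in[0,1]$ is reset from $1$ to $0$, and $\eps>0$ need not be small.
If $b_1,b_2>1+\eps$, this is case (S) after a rescaling of time.
Functions of one variable have zero mixed jump, so we may use $\dot x_i$ in place of $\dot\theta_i$.
This gives
\[
\mix{\log(\dot\theta_1/\dot\theta_2)}=\Xi(b_1)-\Xi(b_2),\qquad
\Xi(b)=-\log\Big(1-\frac{\eps(1+\eps)}{b(b-1)}\Big).
\]
Since $\Xi$ is strictly decreasing, Assumption~\ref{ass:one} holds for $b_1\ne b_2$.
For $b_1=b_2$ the diagonal is a periodic orbit, so $\rho$ is rational.
Hence, for all $\eps>0$ and $b_1,b_2>1+\eps$, every ergodic invariant measure of this system has pure point spectrum.

\section{Conclusion}
\label{sec:conclusion}

We constructed Koopman eigenfunctions on the torus of two coupled hybrid limit-cycling systems, for weak coupling and for scalar systems with positive phase velocities.
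Continuous eigenfunctions exist for almost every rotation number.
With one nondegenerate double event, square-integrable ones exist for every irrational rotation number.
The exact threshold for continuity, between Theorem~\ref{thm:all}(ii) and Theorem~\ref{thm:sharp}(a), is not determined here.
Tori of three or more systems also remain open.

\appendices

\section{Definition of the Towers}
\label{app:towers}

Let $T$ be admissible with irrational rotation number, whose fractional part has convergents $p_n/q_n$.
Thus $q_0=1$ and $q_{n+1}=a_{n+1}q_n+q_{n-1}$.
Functions of bounded variation are taken right-continuous, and arcs are closed on the left and open on the right.
Denjoy's theorem holds for $T$, and so does Denjoy's inequality \cite[Ch.~VI]{Herman}:
\begin{equation}\label{eq:Denjoy}
\ee^{-V}\le (T^{q_n})'\le \ee^{V},\qquad V=\Var\log T'.
\end{equation}

Fix a point $c$. For $n\ge2$, let $I_n=I_n(c)$ be the arc between $c$ and $T^{q_n}c$ of smaller $\mu$-measure.
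Then $1/(2q_{n+1})\le\mu(I_n)\le1/q_{n+1}$, and consecutive arcs lie on opposite sides of $c$.

\begin{definition}
For $n\ge3$, the partition $\cP_n$ of $\TT$ consists of the \emph{long floors} $T^kI_{n-1}$, $0\le k<q_n$, and the \emph{short floors} $T^kI_n$, $0\le k<q_{n-1}$.
Its \emph{base} is $B_n=I_{n-1}\cup I_n$.
The \emph{$n$-column} over $x\in B_n$ is $\{T^kx:0\le k<\ell_n(x)\}$, where $\ell_n=q_n$ on $I_{n-1}$ and $\ell_n=q_{n-1}$ on $I_n$.
\end{definition}

The height $\ell_n$ is the first return time to $B_n$.
The partitions refine each other according to
\begin{equation}\label{eq:split}
I_{n-1}=I_{n+1}\sqcup\bigsqcup_{0\le j<a_{n+1}}T^{q_{n-1}+jq_n}I_n .
\end{equation}
Over $x\in I_{n+1}$, the $(n+1)$-column equals the $n$-column.
Over $x\in I_n$, it consists of the $n$-column over $x$, followed by those over $T^{q_{n-1}+jq_n}x$, $0\le j<a_{n+1}$.
We abbreviate
\[
\psi_n=S_{q_n}\psi,\qquad \Lambda_n=\sum_{k<q_n}(T^k)'.
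\]

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

The letters $C$ and $\delta$ denote large and small positive constants, and $\asymp$ means comparability up to such constants.
In this subsection they depend only on $V$.
The first lemma is classical (cf.\ \cite{SK}).

\begin{lemma}\label{lem:geometry}
\begin{enumerate}[label=(\roman*)]
\item On either arc of $B_n$, any nonempty sum $S$ of the functions $(T^k)'$, $0\le k\le \ell_n$, satisfies $\Var\log S\le V$.
\item The long floors of $\cP_{n+1}$ fill at least a fraction $\delta$ of every floor of $\cP_n$.
Moreover, $|I_n|\le C|I_{n-1}|$, and $\Lambda_n\asymp1/|I_{n-1}|$ on $I_{n-1}$.
\item There is $\lambda_0<1$ such that a floor of $\cP_{n+k}$ fills at most a fraction $C\lambda_0^k$ of the floor of $\cP_n$ containing it.
\end{enumerate}
\end{lemma}

\begin{proof}
The floors over a base arc are disjoint.
Pulling $|\dd\log T'|$ back from all of them gives one measure, of mass at most $V$, that bounds the increments of every $\log(T^k)'$.
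It therefore bounds the increments of $\log S$, which proves (i).

By \eqref{eq:split} and \eqref{eq:Denjoy}, $|I_{n+1}|\le C|I_n|\le C|T^{q_{n-1}}I_n|\le C|I_{n-1}|$.
With (i), this proves the first claim of (ii) for long floors of $\cP_n$.
A short floor of $\cP_n$ is itself a long floor of $\cP_{n+1}$.
Since $T^{q_{n-1}}$ maps the short floors of $\cP_n$ into its long floors, the latter have total length at least $\delta$.
This length is $\int_{I_{n-1}}\Lambda_n$, so (i) gives the last claim of (ii).

For (iii), consider the pieces in \eqref{eq:split}.
If $a_{n+1}\ge2$, consecutive images of $I_n$ are comparable by \eqref{eq:Denjoy}, so every piece fills at most $1-\delta$ of $I_{n-1}$.
If $a_{n+1}=a_{n+2}=1$, then $|I_n|\le C|I_{n+1}|$, and the same holds.
If $a_{n+1}=1$ and $a_{n+2}\ge2$, the first case applies one level later.
By (i), every floor is thus cut into pieces of relative length at most $1-\delta$ within three levels.
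\end{proof}

The next proof combines a Doeblin bound with a variation inequality of Lasota--Yorke type \cite{LY}.
Treating Lebesgue measure on the towers as a mixing process goes back to Sinai and Khanin \cite{SK}.

\begin{lemma}\label{lem:mixing}
There is $\lambda_1<1$ such that every $g$ of bounded variation satisfies, at every point,
\[
\Big|\sum_{k<q_n}\Big(g\circ T^k-\int g\,\dd x\Big)(T^k)'\Big|\le C\lambda_1^n\,(\Var g)\,\Lambda_n .
\]
\end{lemma}

\begin{proof}
For $x\in B_n$ let
\[
g_n(x)=\frac{\sum_{k<\ell_n(x)}g(T^kx)(T^k)'(x)}{\sum_{k<\ell_n(x)}(T^k)'(x)} .
\]
Let $m_n$ be the projection of Lebesgue measure to $B_n$ along the columns.
Then $\int g_n\,\dd m_n=\int g\,\dd x$.
Let $O_n$ be the oscillation of $g_n$ on $B_n$, and let $W_n$ be the sum of its variations on the two arcs.
Since the base point $c$ is arbitrary, it suffices to show that $O_n\le C\lambda_1^n\Var g$.

Let $N=n+k$ with $k\ge2$.
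On $I_N\subset I_{N-2}$ we have $g_N=g_{N-1}$.
So it is enough to study $g_M$ on $I_{M-1}$ for $M\in\{N-1,N\}$.
Splitting an $M$-column into $n$-columns gives
\begin{equation}\label{eq:average}
g_M(x)=\sum_i\pi_i(x)\,g_n(T^ix),\qquad \sum_i\pi_i(x)=1,\qquad x\in I_{M-1},
\end{equation}
where $i<q_M$ runs over the times with $T^iI_{M-1}\subset B_n$.
Each $\pi_i$ is a quotient of two sums of the kind in Lemma~\ref{lem:geometry}(i).
That lemma yields
\[
\Var\log\pi_i\le2V,\qquad \pi_i\asymp m_n(T^iI_{M-1})\le C\lambda_0^k .
\]
In particular $\sum_i\Var\pi_i\le C$.
Subtract $\inf g_n$ from both sides of \eqref{eq:average} and use the disjointness of the floors $T^iI_{M-1}$.
This gives
\begin{equation}\label{eq:LY}
W_N\le C\lambda_0^kW_n+CO_n .
\end{equation}
The same computation with columns of height one in place of the $n$-columns gives $W_n\le C\Var g$ for all $n$.
Clearly $O_n\le\Var g$.

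Now let $J\subset B_n$ be a floor of $\cP_{N-2}$.
The long floors of $\cP_M$ fill a definite fraction of $J$.
Hence, for every $x$, the weights $\pi_i(x)$ with $T^ix\in J$ add up to at least $\delta m_n(J)$.
Comparing \eqref{eq:average} at two points of $B_N$, we get
\begin{equation}\label{eq:Doeblin}
O_N\le(1-\delta)O_n+\delta\sum_Jm_n(J)\Var_J g_n\le(1-\delta)O_n+C\lambda_0^kW_n .
\end{equation}
The constants in \eqref{eq:LY} and \eqref{eq:Doeblin} do not depend on $k$.
Put $\delta'=\delta/(2C)$ and fix $k$ large.
Then $O_{n+k}+\delta'W_{n+k}\le(1-\delta/2)(O_n+\delta'W_n)$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduction}}

\begin{proof}
On the product of the glued spaces, \eqref{eq:system} is smooth between finitely many hypersurfaces, each of which it crosses transversally in a fixed direction.
Such an \emph{event-selected} field has a unique, locally Lipschitz, piecewise smooth flow in both time directions \cite[Theorem 1 and Corollary 1]{BSKR}.
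As the section we take the guard of one mode of $H_1$, with $\theta_1=0$ where $\Gamma_1$ meets it.
Steps 1--3 treat case (W), Step 4 treats case (S), and Step 5 completes (c) in both cases.

\emph{Step 1: the invariant graph.}
Choose normal coordinates $z$ to $\Gamma_1\times\Gamma_2$ in which the linearized uncoupled flow strictly decreases $|z|$.
If a normal bundle is not orientable, $z$ changes by a reflection around the cycle, which affects none of the estimates.
For a small fixed $r$, the flow enters $\cN=\{|z|\le r\}$ transversally.
On the section use $z$ and $x=\theta_2-\alpha\theta_1$, with $\theta_1$ lifted near $0$.
The uncoupled return map is
\[
P_0(x,z)=(x+\alpha,Z(x,z)),\qquad Z(x,0)=0,\qquad \|\partial_zZ\|\le\kappa<1.
\]

For each order of events, compose the flows of smooth extensions of the pieces of the field.
The result is smooth in $(x,z,\alpha,\eps)$ and equals $P_0$ at $\eps=0$.
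Thus the return map is $P=P_0+\eps Q$, where $Q$ is a continuous selection of finitely many smooth branches with uniformly bounded derivatives.
In particular $Q$ is uniformly Lipschitz.
The return time is such a selection as well.

Consider a graph $z=\gamma(x)$ with $\gamma$ and $\sigma=\gamma'$ of size $O(\eps)$.
Let $\vartheta$ be a smooth function that equals $\theta_2$ on $\Gamma_2$ and is constant on each guard of $H_2$.
At each event of $H_1$, including the initial and final ones, the value of $\vartheta$ is $x+{\rm const}+O(\eps)$ in Lipschitz norm.
It therefore takes each guard value at exactly one $x\in\TT$.
So the branch changes at no more than $2K$ \emph{cut points}.

Write $T(x)=x+\alpha+\eps Q_1(x,\gamma(x))$.
The image of the graph is a graph $\hat\gamma$, whose slope satisfies
\begin{equation}\label{eq:slope}
\hat\sigma\circ T=\partial_xZ(x,\gamma)+\partial_zZ(x,\gamma)\sigma+\eps Y(x,\gamma,\sigma),
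\end{equation}
where $Y$ is uniformly smooth between cut points.
Fix $\kappa_1\in(\kappa,1)$.
Since $\partial_xZ(x,0)=0$, we obtain successively
\[
\|\hat\gamma\|_\infty\le\kappa_1\|\gamma\|_\infty+C\eps,\qquad
\|\hat\sigma\|_\infty\le\kappa_1\|\sigma\|_\infty+C\eps,\qquad
\Var\hat\sigma\le\kappa_1\Var\sigma+C\eps .
\]
Here each $C$ depends only on the bounds chosen for the preceding quantities.
Hence a class of graphs on which all three quantities are $O(\eps)$ is invariant.
It is closed under uniform limits.
If $P(x,z)=(x',z')$, then
\begin{equation}\label{eq:contract}
|z'-\hat\gamma(x')|\le\kappa_1|z-\gamma(x)|.
\end{equation}
So the graph transform is a uniform contraction, and it has a fixed point $\gamma$ that is continuous in $\alpha$.
Its orbit is the torus $\cT$.
Both $T'=1+O(\eps)$ and $\tau'$ are piecewise smooth functions of $(x,\gamma,\sigma)$, which proves (b).

Let $(x_k,z_k)=P^k(x,z)$.
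By \eqref{eq:contract}, $|x_{k+1}-Tx_k|\le C\kappa_1^k$.
For small $\eps$ we have $\kappa_1{\rm Lip}(T^{\pm1})<1$.
Hence $T^{-k}x_k$ converges uniformly to a point $x_\infty$, and $|x_k-T^kx_\infty|\le C\kappa_1^k$.
The differences between the return times along these two orbits are uniformly summable.
Shifting $(x_\infty,\gamma(x_\infty))$ along the flow to compensate for their sum defines $\Pi$, which proves (a).

\emph{Step 2: regularity of the graph.}
Let $K=1$ and let $\rho$ be irrational.
The cut points are $c_0$, whose execution ends at the double event, and $c_1=Tc_0$, whose execution starts there.
Put $c_j=T^jc_0$.
Let $\cB$ be the class of functions $g$ whose distributional derivative has the form
\[
\dd g=g_1\,\dd x+\sum_{j\ge0}s_j\delta_{c_j},
\]
with a bounded \emph{density} $g_1$ and exponentially decaying jumps $s_j$.
We claim that $\sigma$ and its density belong to $\cB$.

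Apply the chain rule for functions of bounded variation \cite[Theorem 3.96]{AFP} to \eqref{eq:slope} with $\hat\sigma=\sigma$.
The bi-Lipschitz map $T$ preserves the decomposition of a measure into absolutely continuous, singular continuous, and atomic parts.
The mass of the singular continuous part of $\dd\sigma$ is at most $\kappa_1$ times itself, so it is zero.
Away from the cut points, the jump of $\sigma$ at $Tx$ is at most $\kappa_1$ times its jump at $x$.
As jumps are bounded, they occur only at the $c_j$, and they decay exponentially.

The density $\sigma_1\in L^1$ satisfies
\begin{equation}\label{eq:density}
\sigma_1\circ T=X_0+X_1\sigma_1,\qquad \|X_1\|\le\kappa_1,
\end{equation}
where $X_0,X_1$ are piecewise smooth functions of $(x,\gamma,\sigma)$.
The operator $g\mapsto(X_1g)\circ T^{-1}$ contracts $L^1$.
Its $k$th power has norm $O(k\kappa_1^k)$ on functions of bounded variation.
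So the Neumann series shows that $\sigma_1$ has bounded variation, and $\sigma,X_0,X_1\in\cB$.
Repeating the argument with \eqref{eq:density} in place of \eqref{eq:slope} gives $\sigma_1\in\cB$.
In this repetition the jump inequality gains an exponentially decaying term, and the new density is bounded by a Neumann series in $L^\infty$.

It follows that $\tau'$, $\log T'$, and the density $\eta$ of $\log T'$ belong to $\cB$.

\emph{Step 3: the total jump.}
Let $\beta$ be the sum of all jumps of $\log T'$.
Up to a function of variation $O(\eps^2)$, $\log T'$ equals $\eps\,\partial_xQ_1$, with the active branch evaluated at $z=0$ and $\eps=0$.
Since $\dot\theta_2-\alpha\dot\theta_1=\eps R$ with $R=r_2-\alpha r_1$, this branch is $Q_1=\int_0^1R(t,x+\alpha t)\,\dd t$ in the coordinates $(\theta_1,\theta_2)$.
Therefore
\[
\partial_xQ_1=\int_0^1\partial_2R(t,x+\alpha t)\,\dd t+\frac1\alpha\sum_{t_*}[R](t_*).
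\]
Here $t_*\in(0,1)$ runs over the events of $H_2$, and $[R]$ is the jump across them.
As $x$ increases, such an event appears at $t=1-$ at the cut point $c_0$, and one disappears at $t=0+$ at $c_1$.
Thus
\[
\beta=\frac\eps\alpha\big([R](1-)-[R](0+)\big)+O(\eps^2)=\eps\mix{r_1-r_2/\alpha}+O(\eps^2)\neq0 .
\]

\emph{Step 4: the scalar case.}
Here $\cN=\cT=\Gamma_1\times\Gamma_2$, and $T$ and $\tau$ are smooth between finitely many cut points.
So (a), (b), and the conclusion of Step 2 are immediate.
Put $s=\dot\theta_2/\dot\theta_1$.
The variational equation gives $\log T'=\int_0^1\partial_2s\,\dd\theta_1+\sum_{t_*}[\log s](t_*)$ along the execution.
As in Step 3, for $K=1$ we get $\beta=-\mix{\log s}$, which is nonzero by Assumption~\ref{ass:one}.

\emph{Step 5: moving all jumps to $c_0$.}
Let ${\rm sw}(x)=1/2-\{x\}$, which has mean zero and a unit jump.
Let $s_j$ be the jumps of $\log T'$.
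Choose a circle homeomorphism $\xi$ with
\[
\log\xi'={\rm const}+\sum_{j\ge1}t_j\,{\rm sw}(x-c_j),\qquad t_j=\sum_{i\ge j}s_i .
\]
Conjugation by $\xi$ adds $\log\xi'\circ T-\log\xi'$ to $\log T'$.
This leaves one jump, of size $\beta$, at $c_0$.
In the new coordinate, $\eta$ and $\tau'$ still belong to $\cB$.

Now let $g\in\cB$ be arbitrary, with jumps $s_j$, and put
\[
\chi_g=\sum_{j\ge1}t_j\,{\rm sw}(x-c_j),\qquad t_j=\sum_{i\ge j}s_i\,(T^{i-j})'(c_j).
\]
By \eqref{eq:Denjoy}, $(T^k)'$ grows subexponentially, so $t_j$ decays exponentially.
The function $g+(\chi_g\circ T)T'-\chi_g$ has jump $s_j+t_{j+1}T'(c_j)-t_j=0$ at each $c_j$ with $j\ge1$.
It is therefore Lipschitz on $(c_0,c_0+1)$.

First take $g=\eta$, and conjugate by a circle diffeomorphism $\xi$ with $\xi''/\xi'=\chi_\eta$.
The new density $\tilde\eta$ satisfies $(\tilde\eta\circ\xi)\xi'=\eta+(\chi_\eta\circ T)T'-\chi_\eta$, and $\beta$ is unchanged.
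Then, in the final coordinate, take $g=\tau'$ and $v'=\chi_g$.
This proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:eigen}}

\begin{proof}
By \eqref{eq:cohom}, formula \eqref{eq:Theta} takes the same value at $(x,s+\tau(x))$ and $(Tx,s)$.
So $\Theta$ is well defined and intertwines $\varphi_t$ with the linear flow.
It maps the orbit of $x$ bijectively onto the orbit of $(0,h(x))$, and $h$ induces a bijection between orbits.
In case (i), $\Theta$ is thus a Borel injection on an invariant set of full measure.
It sends $m$ to Haar measure by unique ergodicity, which proves (i).

In case (ii), $\Theta$ is a continuous bijection, hence a homeomorphism.
Let $\phi\in C(\cN)$ have eigenvalue $\ii\omega$.
Then $|\phi(y)-\phi(\Pi y)|=|\phi(\varphi_ty)-\phi(\varphi_t\Pi y)|\to0$, so $\phi=\phi\circ\Pi$.
By (i), its restriction to $\cT$ is a multiple of some $\phi_k$.

For (iii), let $\phi\in C(\cT)$ be a nonconstant eigenfunction.
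The flow on $\cT$ is invertible and minimal, so the eigenvalue is $\ii\omega\ne0$ and we may assume $|\phi|=1$.
On the section write $\phi=\ee^{\ii(2\pi kh+v)}$, with $k\in\mathbb Z$ and $v$ real and continuous.
Then $\omega\tau-v\circ T+v$ is continuous with values in $2\pi(k\rho+\mathbb Z)$, so it is constant.
Integration against $\mu$ shows that $v/\omega$ solves \eqref{eq:cohom}.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:DK}, Theorem \ref{thm:ae}, and Corollary \ref{cor:embedding}}

Passing from sums of the derivative to bounded Birkhoff sums follows the scheme that Marmi, Moussa, and Yoccoz used for interval exchanges \cite{MMY}.

\begin{proof}[Proof of Lemma \ref{lem:DK}]
We may assume $\Var\psi'=1$.
For $n\le2$ the classical Denjoy--Koksma inequality $\|\psi_n\|_\infty\le\Var\psi$ suffices, so let $n\ge3$.
Lemma~\ref{lem:mixing} with $g=\psi'$ gives
\begin{equation}\label{eq:derivative}
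|\psi_l'|\le C\lambda_1^l\Lambda_l,\qquad l\ge0 .
\end{equation}
Hence $\psi_n$ has oscillation at most $C\lambda_1^n$ on $I_{n-1}$.
Every point is within fewer than $q_n$ forward or backward steps of $I_{n-1}$.
For $0\le j<q_n$ and any $y$,
\begin{equation}\label{eq:commute}
\psi_n(T^jy)-\psi_n(y)=S_j\psi(T^{q_n}y)-S_j\psi(y)=\pm\int_{I_n(y)}(S_j\psi)'\,\dd x .
\end{equation}
Expand $j=\sum_{l<n}b_lq_l$ greedily, so that $b_lq_l<q_{l+1}$.
By \eqref{eq:derivative}, the block of length $b_lq_l$ contributes to \eqref{eq:commute} at most
\[
C\lambda_1^l\sum_{k<q_{l+1}}|T^kI_n(y')|,
\]
where $y'$ is the iterate of $y$ at which the block starts.

Use the towers based at $y'$, and let $l\ge2$.
Depending on the parity of $n-l$, either $I_n(y')$ or $T^{q_l}I_n(y')$ is a floor of $\cP_{n+1}$ inside $I_l(y')$.
By \eqref{eq:Denjoy} and Lemma~\ref{lem:geometry}, the last sum is at most $C\lambda_0^{n-l}$.
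For $l<2$ it is bounded by the sum for $l=2$.
So the oscillation of $\psi_n$ on $\TT$ is at most $C\sum_{l\le n}\lambda_1^l\lambda_0^{n-l}\le C\lambda^n$, where we fix $\lambda\in(\max\{\lambda_0,\lambda_1\},1)$.
Since $\int\psi_n\,\dd\mu=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
Let $\psi=\tau-\bar\tau$.
The greedy expansion of $j$ and Lemma~\ref{lem:DK} give $\sup_j\|S_j\psi\|_\infty\le C\sum_na_{n+1}\lambda^n$, which is finite by \eqref{eq:cond1}.
The Gottschalk--Hedlund theorem \cite{GH} states that a continuous function with bounded Birkhoff sums over a minimal homeomorphism of a compact metric space equals $w\circ T-w$ for a continuous $w$.
Lemma~\ref{lem:eigen}(ii) gives the conclusion.
Finally, for almost every number $a_n\le n^2$ for all large $n$, by the Borel--Bernstein theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:embedding}]
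In case (S), take $E=(\phi_{(1,0)},\phi_{(0,1)})$.
In case (W), we add transverse coordinates as in \cite{KA}.
By uniform attraction, a point whose whole backward orbit stays in $\cN$ lies on $\cT$.
Every other point is $\varphi_s(y)$ for a unique $y\in\partial\cN$ and $s\ge0$.
Both depend continuously on the point by transversality, and $s\to\infty$ as the point approaches $\cT$.
Embed $\partial\cN$ into a unit sphere by a map $\iota$.
Put $E_0(\varphi_s(y))=\ee^{-s}\iota(y)$, and $E_0=0$ on $\cT$.
Then $E=(\phi_{(1,0)}\circ\Pi,\phi_{(0,1)}\circ\Pi,E_0)$ is a continuous injection of the compact set $\cN$, and it evolves linearly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

Let $(T,\psi)$ be a one-break pair with $\int\psi\,\dd\mu=0$, and base the towers at the break $c$.
Normalize $\psi$ so that $\psi'$ has supremum and Lipschitz constant at most $1$ on $(c,c+1)$.
Constants may now depend on $T$, but not on $\psi$ or $n$.
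Put $e_n=\lambda^{n/2}$, and write $a=a_{n+1}$.

Let $u$ be the affine coordinate on $I_{n-1}$ with $u=0$ at $T^{q_{n-1}}c$ and $u=1$ at $c$.
In this coordinate write
\[
T^{q_n}=f,\qquad f(u)=u+d(u),\qquad L=\log f' .
\]
Then $d>0$.
Primes on $f$, $d$, $L$, and $\psi_n$ now refer to $u$.
No floor contains $c$ in its interior, so with $\eta=T''/T'$ we have
\begin{equation}\label{eq:sums}
L'=\pm|I_{n-1}|\sum_{k<q_n}(\eta\circ T^k)(T^k)',\qquad
\psi_n'=\pm|I_{n-1}|\sum_{k<q_n}(\psi'\circ T^k)(T^k)' .
\end{equation}
The sign alternates with $n$.

Since $\int\eta\,\dd x=-\beta\neq0$, Lemmas \ref{lem:geometry}(ii) and \ref{lem:mixing} show that for all large $n$
\begin{equation}\label{eq:convex}
|L'|\asymp1,\qquad |d''|\asymp1,\qquad|\psi_n'|\le C\lambda^n .
\end{equation}
So $d$ is convex for one parity of $n$ and concave for the other, as is known from \cite{VK}.
Reversing the sign of $\beta$ exchanges the parities.

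The bound $|(T^k)''|\le\|\eta\|_\infty\Lambda_n(T^k)'$ shows that both functions in \eqref{eq:sums} have bounded Lipschitz constants in $u$.
Taking a geometric mean with \eqref{eq:convex} gives
\begin{equation}\label{eq:holder}
|\psi_n'(u)-\psi_n'(\tilde u)|\le Ce_n|u-\tilde u|^{1/2}.
\end{equation}
Finally, \eqref{eq:Denjoy} and \eqref{eq:split} give
\begin{equation}\label{eq:ends}
d(0)\asymp d(1),\qquad \min d\le1/a,\qquad d+|d'|\le C .
\end{equation}

For $x\in I_n$ and $0\le j<a$, let $u_j\in[0,1]$ be the coordinate of $T^{q_{n-1}+jq_n}x$, and put $k_j=\min\{j+1,a-j\}$.
For $0\le j\le a$ put
\[
Z_j(x)=S_{q_{n-1}+jq_n}\psi(x)=\psi_{n-1}(x)+\sum_{i<j}\psi_n(u_i).
\]

\begin{lemma}\label{lem:passage}
For all large $n$ there is a number $\zeta_n$ with $|\zeta_n|\le Ce_n\log(3a)$ such that
\begin{equation}\label{eq:passage}
|Z_j(x)-\zeta_n|\le Ce_n\log(3a/k_j),\qquad x\in I_n,\quad 0\le j<a.
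\end{equation}
If $d$ is convex and $a$ is large, its minimum point $u_*$ lies in $[\delta,1-\delta]$, and
\begin{equation}\label{eq:bottleneck}
|u_j-u_*|\le C/k_j,\qquad |\psi_n'(u_*)|\log a\le C\big(1+\max_j\|Z_j\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may take $x$ in the interior of $I_n$.
Lemma~\ref{lem:DK} bounds $Z_0=\psi_{n-1}$, $Z_a=\psi_{n+1}$, and $\psi_n$ by $Ce_n$.
If $a$ is bounded, we take $\zeta_n=0$.
So let $a$ be large.

\emph{Concave case.}
By \eqref{eq:convex}, $d(u)\ge\delta u(1-u)$.
Since $\sum_jd(u_j)$ telescopes, $\sum_ju_j(1-u_j)\le C$.
The minimum of $d$ is at an endpoint, so $d(1)\le C/a$ by \eqref{eq:ends}.
By \eqref{eq:commute} with $j=q_{n-1}$, \eqref{eq:derivative}, and Lemma~\ref{lem:geometry}(ii),
\[
|\psi_n(0)-\psi_n(1)|\le C\lambda^n\int_{I_n}\Lambda_{n-1}\,\dd x\le C\lambda^n\frac{|I_n|}{|I_{n-2}|}\le C\lambda^nd(1)\le Ce_n/a .
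\]
With $\psi_*=\psi_n(1)$, it follows that $|\psi_n(u)-\psi_*|\le Ce_n(u(1-u)+1/a)$.
Therefore $\sum_j|\psi_n(u_j)-\psi_*|\le Ce_n$.
Since $Z_a-Z_0=O(e_n)$, this forces $a\psi_*=O(e_n)$.
So all $Z_j$ are $O(e_n)$, and we take $\zeta_n=0$.

\emph{Convex case.}
Now $d(u)\ge\delta(u-u_*)^2$.
One of $d(0)$ and $d(1)$ is thus bounded below, and by \eqref{eq:ends} both are.
Since $d(u_*)\le1/a$ and $d'$ is bounded, $u_*\in[\delta,1-\delta]$.
In particular $L(u_*)=0$.

Put $y_j=u_j-u_*$.
By \eqref{eq:Denjoy}, $d(u_j)\asymp d(u_{j+1})$, so
\[
y_{j+1}-y_j=d(u_j)\ge\delta|y_jy_{j+1}| .
\]
Thus $1/|y_j|$ increases by at least $\delta$ per step while $y_j$ stays negative, and decreases by at least $\delta$ per step once it is positive.
As $|y_j|\le1$, we obtain $|y_j|\le C/k_j$.

Let $\psi_*=\psi_n(u_*)$ and $t=\psi_n'(u_*)/L'(u_*)=O(e_n)$.
By \eqref{eq:holder} and the Lipschitz bound on $L'$,
\[
\psi_n(u)=\psi_*+tL(u)+O(e_n|u-u_*|^{3/2}).
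\]
Since $\sum_jk_j^{-3/2}\le C$, summation along the orbit gives
\begin{equation}\label{eq:log}
Z_j=j\psi_*+t\log(f^j)'(u_0)+O(e_n),\qquad 0\le j\le a.
\end{equation}
For $j=a$, the logarithm equals $\log(T^{q_{n+1}})'(x)-\log(T^{q_{n-1}})'(x)$, which is bounded by \eqref{eq:Denjoy}.
This is the cancellation between the entrance to the bottleneck and the exit from it.
It gives $a\psi_*=O(e_n)$, and hence
\[
|\psi_n(u_j)|\le|\psi_*|+Ce_n|y_j|\le Ce_n/k_j .
\]

Summing from $j$ to $j_0=\lfloor a/2\rfloor$ yields $|Z_j-Z_{j_0}|\le Ce_n\log(3a/k_j)$.
As $x$ ranges over $I_n$, the points $u_i$ range over disjoint intervals.
So the oscillation of $Z_{j_0}$ on $I_n$ is at most $2\|\psi_{n-1}\|_\infty+\int_0^1|\psi_n'|\,\dd u\le Ce_n$.
Any value of $Z_{j_0}$ therefore serves as $\zeta_n$, and the case $j=0$ bounds $|\zeta_n|$.

Finally, one of the $a$ intervals $f^j([0,d(0)])$, $j<a$, has length at most $1/a$, while $d(0)\ge\delta$.
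For this $j$, Lemma~\ref{lem:geometry}(i) at level $n+1$ gives $(f^j)'(u_0)\le C/a$.
Then \eqref{eq:log} yields the second bound in \eqref{eq:bottleneck}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By Lemmas \ref{lem:reduction}(c) and \ref{lem:eigen}, it suffices to solve $w\circ T-w=\psi$ for the one-break pair above.
Define
\[
w_n(T^kx)=S_k\psi(x),\qquad x\in B_n,\quad 0\le k<\ell_n(x).
\]
Then $w_n\circ T-w_n-\psi$ vanishes except at the tops of the columns.
There it is a value of $-\psi_n$ or $-\psi_{n-1}$.
By Lemma~\ref{lem:DK}, it tends to zero uniformly.

For $x\in I_n$ and $0\le j<a$, the function $w_{n+1}-w_n$ equals $Z_j(x)$ on the $n$-column over $T^{q_{n-1}+jq_n}x$.
For fixed $j$, these columns fill a set of measure $q_n\mu(I_n)\le1/a$.
On the rest of the circle $w_{n+1}=w_n$, and the rest has measure $q_{n-1}\mu(I_n)+q_n\mu(I_{n+1})\le2/a$.
Lemma~\ref{lem:passage} gives
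\[
\|w_{n+1}-w_n-\zeta_n\|_{L^2(\mu)}^2\le\frac{Ce_n^2}{a}\sum_{k=1}^{a}\log^2\frac{3a}{k}\le Ce_n^2\int_0^1\log^2\frac3s\,\dd s\le Ce_n^2 .
\]
The constant does not depend on $a$, and $\sum_ne_n<\infty$.
Hence $w_n-\int w_n\,\dd\mu$ converges in $L^2(\mu)$ to a solution, which proves (i).

Lemma~\ref{lem:passage} also gives $\|w_{n+1}-w_n\|_\infty\le Ce_n\log(3a_{n+1})$, which is summable under \eqref{eq:cond2}.
Then $w_n$ converges uniformly to a bounded solution, so the Birkhoff sums of $\psi$ are bounded.
The Gottschalk--Hedlund theorem gives a continuous solution.
By ergodicity it agrees almost everywhere with the one in (i), up to a constant.
This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Consider $\dot x_1=1$, $\dot x_2=\alpha g(x_1,x_2)$ on $[0,1]^2$, with both variables reset from $1$ to $0$.
Let $g$ be smooth and positive, with $g=1$ for $x_1\le1/2$ and $g(1,0)\ne g(1,1)$.
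The return map $T$ to $x_1=0$ is smooth except for one break, of size $\beta=\log(g(1,0)/g(1,1))$.
We may choose the sign of $\beta$ freely.
By continuity in $\alpha$, we may then prescribe any $\rho\in(0,1)$.

Let $\chi$ be smooth, with support in $(0,1/2)$ and integral $1$.
For small $\psi\in C^\infty(\TT)$, divide the vector field by $1+\chi(x_1)\psi(x_2-\alpha x_1)$.
This keeps $T$ and changes the return time to $1+\psi$.
All these systems belong to case (S) and satisfy Assumption~\ref{ass:one}.
The properties of $\psi$ obtained below are invariant under scaling, so smallness is no restriction.

We need one more geometric fact.
Let $J_n$ be the largest long floor of $\cP_n$.
By \eqref{eq:convex}, $\max d\ge\delta$.
By \eqref{eq:Denjoy}, one of the intervals $f^j([0,d(0)])$, $j<a$, then has length at least $\delta$.
Lemma~\ref{lem:geometry}(i) gives $|J_{n+1}|\ge\delta|J_n|$, so
\begin{equation}\label{eq:largest}
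|J_n|\ge\delta^n .
\end{equation}

(a) Choose the sign of $\beta$ so that $d$ is convex along a sequence of levels with $n^{-1}\log\log(3a_{n+1})\to\infty$.
Suppose that $\psi-\int\psi\,\dd\mu$ has bounded Birkhoff sums for every $\psi\in C^\infty(\TT)$.
By the uniform boundedness principle, the sums are then bounded by $C\|\psi\|_{C^r}$ for some $r\ge2$.
So \eqref{eq:bottleneck} gives
\[
|\psi_n'(u_*)|\log a_{n+1}\le C\|\psi\|_{C^r}.
\]
Let $x_*$ be the point of $J_n$ in the column over $u_*$.
Its distance from $\partial J_n$ is at least $\delta|J_n|$.
Take $\psi(x)=\psi_0((x-x_*)/|J_n|)$, where $\psi_0$ is a fixed bump function with small support and $\psi_0(0)=\psi_0'(0)=1$.
Then $|\psi_n'(u_*)|\asymp1$, and $\|\psi\|_{C^r}\le C^n$ by \eqref{eq:largest}.
Thus $\log a_{n+1}\le C^n$, a contradiction.
For some $\psi$, therefore, \eqref{eq:cohom} has no continuous solution, and Lemma~\ref{lem:eigen}(iii) applies.

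(b) Let $T$ have the rotation number $\rho_0\in(0,1)$ with partial quotients $a_n=2^{n^2}$.
Then $p_n$ is even for even $n$.
Choose $\beta$ so that $d$ is convex for large even $n$, and consider only these levels.
Let $x_2$ run over $\mathbb R/2\mathbb Z$ with guards at the integers, so that $K=2$.
The new return map $\hat T$ is a double cover of $T$, with rotation number $\rho=\rho_0/2$ and invariant measure $\hat\mu$.
Since $\log a_{n+1}/\log q_n\to0$, both $\rho_0$ and $\rho$ satisfy the stated Diophantine condition.

We use return times $\tau=1+\psi$, where $\psi$ is smooth and $\psi(x+1)=-\psi(x)$.
Then $\int\psi\,\dd\hat\mu=0$.
Birkhoff sums now refer to $\hat T$.
Fix a lift of $I_{n-1}$ with its coordinate $u$.
Because $p_n$ is even, $\hat T^{q_n}$ acts on it as $f$.
Put $\varkappa_n(\psi)=S_{q_n}\psi(u_*)$.

The bump function from (a), lifted and extended antisymmetrically, has $|\varkappa_n|=1$ and $C^r$ norm at most $C_r^n$.
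Since $a_{n+1}$ grows faster than any exponential, the uniform boundedness principle yields a single $\psi$ with $a_{n+1}|\varkappa_n|\to\infty$ along a subsequence.
Moreover, $|\rho-(p_n/2)/q_n|<1/(2q_n^2)$, so $q_n$ is the denominator of a convergent of $\rho$.
Lemma~\ref{lem:DK} for $\hat T$ gives $\varkappa_n\to0$.

Suppose that there is a nonconstant eigenfunction in $L^2(m)$.
By ergodicity its eigenvalue is $\ii\omega\ne0$, and it gives a measurable $\phi$ on the section with $|\phi|=1$ and $\phi\circ\hat T=\ee^{\ii\omega\tau}\phi$.
Along the subsequence put
\[
b=\big\lfloor\pi/(2|\omega\varkappa_n|)\big\rfloor=o(a_{n+1}),\qquad N=bq_n .
\]
Then $N\rho\to0$ modulo $1$.
Since $\hat T$ is conjugate to a rotation,
\begin{equation}\label{eq:rigid}
\ee^{\ii\omega S_N\tau}=(\phi\circ\hat T^N)/\phi\longrightarrow1\quad\text{in measure.}
\end{equation}

Let $X$ be the union of the lifted $n$-columns over all points $u_j$ with $a/4\le j\le a/2$, where $a=a_{n+1}$.
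Then $\hat\mu(X)\ge\delta$.
For $0\le k<q_n$,
\[
S_N\psi(\hat T^ku_j)=\sum_{i<b}S_{q_n}\psi(u_{j+i})+S_k\psi(u_{j+b})-S_k\psi(u_j).
\]
By \eqref{eq:bottleneck}, all the points on the right are within $C/a$ of $u_*$.
The functions $S_k\psi$, $k\le q_n$, have bounded derivatives in $u$ by Lemma~\ref{lem:geometry}(ii).
Hence $S_N\psi=b\varkappa_n+O(b/a)$ on $X$, and $S_N\psi=-b\varkappa_n+O(b/a)$ on $X+1$.
Since $|\omega b\varkappa_n|\to\pi/2$, the function $\ee^{\ii\omega S_N\tau}$ takes asymptotically opposite values on these two sets of equal measure.
This contradicts \eqref{eq:rigid}.
\end{proof}

\end{document}
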